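# An Envelope Theorem for Separable Problems without Continuous Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyama and Takenawa showed that a differentiable objective function with a unique and continuous maximizer can have a non-differentiable value function. We ask whether this can happen for separable objectives $a(x)+\sum_i u_i(\alpha_i-c_i(x))$, where the $c_i$ and $u_i$ are continuous and all but at most one of the $u_i$ are locally Lipschitz. It cannot. If an optimal solution can be selected continuously on a neighborhood of the given parameter, then differentiability of each $u_i$ at the optimum alone implies differentiability of the value function. With one parameter and continuous data, we also show that $c(x)$ has bounded variation along any unique and continuous solution path. *JEL* Classification Numbers: C61, D11.

Keywords: envelope theorem; additive separability; sup-convolution; Engel curve.

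## 1 Introduction

Marginal cost, the marginal utility of wealth, and the shadow price of a resource are derivatives of optimal value functions. Outside concave problems, their existence is usually obtained by assuming that the objective function is differentiable in some uniform way. We show that in a large class of separable problems, optimality itself supplies the uniformity that is needed.

Let $X$ be a nonempty topological space and $A\subset\mathbb R^m$ a nonempty open set. For an objective function $f$ on $X\times A$, write

$$v(\alpha)=\sup_{x\in X}f(x,\alpha),\qquad X^*(\alpha)=\{x\in X\mid f(x,\alpha)=v(\alpha)\}.$$

1. *If $\nabla_\alpha f$ is jointly continuous* at the optimum chosen by a selection of $X^*$ that is continuous at $\bar\alpha$, then $v$ is differentiable at $\bar\alpha$. See Danskin (1966) and Oyama and Takenawa (2018, Propositions 2.1 and A.1).

2. *If $\nabla_\alpha f$ merely exists*, then $v$ can have a kink even though $X^*$ is single-valued and continuous everywhere. Oyama and Takenawa (2018, Examples 2.1 and 5.1) show this for an abstract problem and for a consumer whose utility function couples two goods.

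3. Does the failure survive *if the objective is additively separable*? We consider

   $$f(x,\alpha)=a(x)+\sum_{i=1}^m u_i(\alpha_i-c_i(x)),\tag{1}$$

   a form that covers additive utility, savings problems, and separable programs with linear constraints. Separability does not make the derivatives continuous, and the failure does survive if the solution is unique only at $\bar\alpha$. Our main result is that it disappears if a solution can be selected continuously on a neighborhood of $\bar\alpha$ (Theorem 2.1). We require that the $c_i$ and $u_i$ be continuous, that each $u_i$ be differentiable at the optimum, and, when $m\ge2$, that all but one of the $u_i$ be Lipschitz near it.

To see the reason, think of wealth divided between two uses. The envelope formula can fail only if the division shifts much faster than wealth changes. Spending on one use then falls as wealth rises. We prove that a continuous optimal path can move backward only over a range on which the corresponding payoff is concave, and concavity controls the slopes. Several parameters require a further argument, because one parameter may rapidly move the argument of another parameter's summand.

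The closest result we know is that of Nam and Cuong (2014, Proposition 6.4). Under a compactness condition, they deduce strict differentiability of a nonconvex infimal convolution from uniqueness of the minimizer and *strict* differentiability of the kernel. Hosoya (2025, Corollary 2) uses a similar strengthening of differentiability in dynamic programming. Milgrom and Segal (2002, Theorem 3) assume equidifferentiability, and Benveniste and Scheinkman (1979) assume concavity. Section 3 gives a problem that satisfies our assumptions and none of these, followed by three examples that mark the limits of our theorem.

Our concavity lemma has precursors in demand theory. For smooth additive utility, the second-order conditions show that a good with increasing marginal utility cannot be inferior; see Green (1961). Debreu and Koopmans (1982) show that a quasi-concave sum of nonconstant functions of separate variables has at most one nonconcave summand. Monteiro et al. (1996) show that strictly quasi-concave separable utility yields demand that is differentiable almost everywhere. We use neither smoothness nor quasi-concavity. In Section 4, single-valuedness of demand at *one* price vector yields Engel curves of bounded variation, and an exact formula for the upper right derivative of indirect utility, for every continuous, locally nonsatiated, additive utility function.

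## 2 Differentiability of the Value Function

Let $f$ be given by (1), where $a\colon X\to\mathbb R$ is arbitrary, $c=(c_1,\dots,c_m)\colon X\to\mathbb R^m$ is continuous, and $u_i\colon\mathbb R\to[-\infty,\infty)$. The value $-\infty$ serves to express constraints.

**Theorem 2.1.** *Assume that*

(a) *$X^*$ has a selection $x^*$ that is defined and continuous on a neighborhood of $\bar\alpha$,*

(b) *each $u_i$ is finite and continuous near $\bar y_i=\bar\alpha_i-c_i(x^*(\bar\alpha))$, and is differentiable at $\bar y_i$, and*

(c) *for all $i$ except at most one, $u_i$ is Lipschitz near $\bar y_i$.*

*Then $v$ is totally differentiable at $\bar\alpha$, with $\nabla v(\bar\alpha)=(u_1'(\bar y_1),\dots,u_m'(\bar y_m))$.*

The proof occupies Appendices A.1–A.3.

If $X$ is compact and $f$ is finite and continuous, (a) holds whenever the solution is unique for all $\alpha$ near $\bar\alpha$. Hence, if the $u_i$ are also differentiable and locally Lipschitz, every point of non-differentiability of $v$ lies in the closure of the set of parameters with multiple solutions.

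*Remark 2.1.* Assumption (c) is vacuous when $m=1$. Therefore (a) and (b) alone always give the existence of all partial derivatives of $v$, with the stated values. We have not determined whether (c) is needed for total differentiability when $m\ge2$.

Parameters that enter smoothly, such as prices, can be added without assuming continuity of the solution away from the point of interest. Let $a$ and $c$ depend also on a parameter $\theta$ in an open subset of $\mathbb R^l$.

**Corollary 2.2.** *Assume that*

(a) *the problem with $\theta=\bar\theta$ satisfies the assumptions of Theorem 2.1, with $x^*(\bar\alpha)=\bar x$,*

(b) *there are optimal solutions $\hat x(\alpha,\theta)$ that converge to $\bar x$ as $(\alpha,\theta)\to(\bar\alpha,\bar\theta)$, and*

(c) *$a$ and $c$ are differentiable in $\theta$ near $(\bar x,\bar\theta)$, with derivatives continuous at $(\bar x,\bar\theta)$.*

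*Then $v$ is differentiable at $(\bar\alpha,\bar\theta)$, with gradient $\nabla_{(\alpha,\theta)}f(\bar x,\bar\alpha,\bar\theta)$.*

*Proof.* Put $x=\hat x(\alpha,\theta)$, $\Delta a=a(x,\theta)-a(x,\bar\theta)$, and $\Delta c=c(x,\theta)-c(x,\bar\theta)$. Then

$$f(\bar x,\alpha,\theta)\le v(\alpha,\theta)=\Delta a+f(x,\alpha-\Delta c,\bar\theta)\le\Delta a+v(\alpha-\Delta c,\bar\theta).$$

By (b), (c), and the mean value theorem, $\Delta a=\nabla_\theta a(\bar x,\bar\theta)\cdot(\theta-\bar\theta)+o(|\theta-\bar\theta|)$, and likewise for each $\Delta c_i$. By Theorem 2.1, the two outer expressions therefore have the same first-order expansion. ∎

The argument behind Theorem 2.1 also restricts the solution path. The *negative variation* $N(y;I)$ of a function $y$ on an interval $I$ is the supremum of $\sum_k\max\{y(\beta_{k-1})-y(\beta_k),0\}$ over finite increasing sequences $(\beta_k)$ in $I$.

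**Theorem 2.3.** *Let $m=1$ and $I=[\alpha_0,\alpha_1]\subset A$. Assume that*

(a) *$X^*(\alpha)=\{x^*(\alpha)\}$ for all $\alpha\in I$, where $x^*$ is continuous, and*

(b) *$a$ is continuous, and $u_1$ is finite and continuous on $y(I)$, where $t(\alpha)=c(x^*(\alpha))$ and $y(\alpha)=\alpha-t(\alpha)$.*

*Then*

$$N(y;I)\le\max\{t(\alpha_1)-t(\alpha_0),0\}.$$

*In particular, $y$ and $t$ have bounded variation and are differentiable almost everywhere on $I$.*

The proof is in Appendix A.4. No such bound holds for general objectives, since any continuous function $g(\alpha)$ is the unique maximizer of $-(x-g(\alpha))^2$.

## 3 Relation to Earlier Theorems and Role of the Assumptions

### 3.1 A Problem Not Covered by the Earlier Conditions

**Example 3.1.** Let $X=\mathbb R$, $A=(-\frac12,\frac12)$, and $f(x,\alpha)=a(x)+u(\alpha-x)$, where

$$a(x)=\begin{cases}0&\text{if }x\le0,\\x^2-x^4&\text{if }x>0,\end{cases}\qquad u(z)=\begin{cases}-z^2&\text{if }z\le0,\\-z^2(2+\sin(1/z))&\text{if }z>0.\end{cases}$$

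For $x\le0$ we have $f(x,\alpha)\le-(\alpha-x)^2$, and for $x>0$ we have $f(x,\alpha)\le2\alpha x-\alpha^2-x^4$. Both hold with equality when $x\ge\alpha$. Hence the unique solution is $x^*(\alpha)=\alpha$ for $\alpha\le0$ and $x^*(\alpha)=(\alpha/2)^{1/3}$ for $\alpha>0$, and Theorem 2.1 applies at $0$.

However, $f_\alpha(x,0)=u'(-x)$ has no limit as $x\uparrow0$. Thus $f_\alpha$ is discontinuous at the optimum, and $u$ is neither strictly differentiable at $0$ nor concave near $0$. By Oyama and Takenawa (2018, Proposition 3.3), equidifferentiability at $0$ would make $f_\alpha(\cdot,0)$ continuous, so it fails on every neighborhood of $x=0$. The chain rule cannot be used either, since $x^*(\alpha)/\alpha$ is unbounded. □

### 3.2 Limits of Theorem 2.1

First, it is not enough that the solution be unique and continuous at $\bar\alpha$ alone.

**Example 3.2.** Let $X=[-1,1]$, $u(z)=z^2\sin(1/z)$ with $u(0)=0$, and

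$$f(x,\alpha)=-u(x)-x^4+u(\alpha+x).$$

Then $X^*(0)=\{0\}$, every selection is continuous at $0$, and $v(0)=0$. If $v$ were differentiable at $0$, its derivative would be $f_\alpha(0,0)=0$. Define $x_k=1/((2k+1)\pi)$ and $x_k+\alpha_k=1/((2k+\frac12)\pi)$. Then $\alpha_k=\frac\pi2x_k(x_k+\alpha_k)$, and

$$\frac{v(\alpha_k)}{\alpha_k}\ge\frac{(x_k+\alpha_k)^2-x_k^4}{\alpha_k}\to\frac2\pi.$$

So $v$ is not differentiable at $0$. □

Second, the sum in (1) cannot be replaced by a function of two arguments. The following is a variant of Example 2.1 and Remark 5.3 of Oyama and Takenawa (2018).

**Example 3.3.** Let $F(s,t)=2st|t|/(s^2+t^2)-(s-t)^2$, with $F(0,0)=0$, and let $u(z_1,z_2)=F(z_1^3,z_2)$. The fraction is $C^1$ off the origin, positively homogeneous of degree one, and at most $2|s|$ in absolute value. So $u$ is locally Lipschitz and differentiable everywhere. On $X=\mathbb R$, the function $u(\alpha_1-x,\alpha_2)$ has the unique maximizer $x=\alpha_1-\alpha_2^{1/3}$, and $v(\alpha)=|\alpha_2|$. □

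Third, two summands cannot share a parameter, even if one of them is quadratic. In other words, continuity of the solution along a line does not give differentiability along that line.

**Example 3.4.** Let $S\colon\mathbb R\to[0,1]$ be smooth and nondecreasing, with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Let $r_k=4^{-3^k}$ for $k\ge0$. The intervals $[r_k^2,3r_k]$ are disjoint, so there is a continuous nondecreasing $\sigma\colon\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and equals $r_k$ on $[r_k^2,3r_k]$. With $X=\mathbb R$, define

$$u(z)=\sum_kr_k^2\,S\Big(\frac{z-r_k}{r_k^2}\Big),\qquad g(\alpha)=\sum_kr_k^2\,S\Big(\frac{\alpha}{r_k^2}\Big),$$

$$f(x,\alpha)=u(\alpha+\sigma(x))-(\alpha-x)^2.$$

The terms of $u$ increase on disjoint intervals, and $0\le u(z)\le2z^2$. So $u$ is Lipschitz and differentiable everywhere.

The series $u(\alpha+\sigma(\alpha))$ and $g(\alpha)$ agree term by term, as one checks in the cases $\alpha<r_k^2$, $\alpha\in[r_k^2,3r_k]$, and $\alpha>3r_k$. Thus $f(\alpha,\alpha)=g(\alpha)$.

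Now let $x\ne\alpha$. If no term of $u(\alpha+\sigma(x))$ exceeds the corresponding term of $g(\alpha)$, then $f(x,\alpha)<g(\alpha)$. Otherwise, let $k$ be the first index at which this happens. Then $\sigma(x)>r_k$ and $\alpha<2r_k^2$, so $x-\alpha>2r_k$, and

$$f(x,\alpha)-g(\alpha)\le\sum_{j\ge k}r_j^2-4r_k^2<0.$$

Hence $X^*(\alpha)=\{\alpha\}$ and $v=g$. Since $g=0$ on $(-\infty,0]$ and $g(2r_k^2)\ge r_k^2$, the function $v$ is not differentiable at $0$. □

## 4 Applications

### 4.1 The Indirect Utility Function and the Expenditure Function

Let $U\colon\mathbb R^n_+\to\mathbb R$, $n\ge2$, be continuous and locally nonsatiated. For positive prices and wealth, let $V(p,w)$, $D(p,w)$, and $e(p,u)$ denote indirect utility, Walrasian demand, and minimal expenditure. Propositions 5.4 and 5.6 of Oyama and Takenawa (2018) require a marginal utility that exists near the optimum and is continuous there. For a separable good, and demand that is single-valued at nearby wealth levels, existence at the optimum suffices.

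**Proposition 4.1.** *Assume that*

(a) *$U(x)=\phi(x_j)+\psi(x_{-j})$ for some good $j$,*

(b) *$D(\bar p,w)$ is a singleton for all $w$ near $\bar w$, with $D(\bar p,\bar w)=\{\bar x\}$, and*

(c) *$\bar x_j>0$, and $\phi$ is differentiable at $\bar x_j$.*

*Let $\lambda=\phi'(\bar x_j)/\bar p_j$. Then $V$ is differentiable at $(\bar p,\bar w)$, with $V_w=\lambda$ and $\nabla_pV=-\lambda\bar x$. If $\lambda\ne0$, then $e$ is differentiable at $(\bar p,U(\bar x))$, with $e_u=1/\lambda$ and $\nabla_pe=\bar x$.*

*Proof.* Take $x_{-j}\in\mathbb R_+^{n-1}$ as the choice variable, and set $\theta=(p,w)$, $\bar\alpha=0$, $a=\psi$, and $c=(p_{-j}\cdot x_{-j}-w)/p_j$. Let $u_1$ equal $\phi$ on $\mathbb R_+$ and $-\infty$ elsewhere. By Walras' law, the value of this problem is $V(p,w+p_j\alpha)$. Since $D$ is upper semi-continuous, (b) provides the two selections required in Corollary 2.2, which gives the claim about $V$.

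The function $V$ is continuous, and strictly increasing in $w$. So near $(\bar p,U(\bar x))$, the function $e$ is continuous and satisfies $V(p,e(p,u))=u$. In increments,

$$\Delta u=\lambda(\Delta e-\bar x\cdot\Delta p)+o(|\Delta e|+|\Delta p|).$$

If $\lambda\ne0$, this gives first $\Delta e=O(|\Delta u|+|\Delta p|)$ and then the claim about $e$. ∎

Since $\psi$ is only continuous, it may be the continuation value in a nonconcave savings problem. The next result needs no differentiability at all. Write $D^+g(z)=\limsup_{h\downarrow0}(g(z+h)-g(z))/h$.

**Proposition 4.2.** *Assume that*

(a) *$U(x)=\sum_i\phi_i(x_i)$, and*

(b) *$D(\bar p,w)=\{x(w)\}$ for all $w\in[w_0,w_1]$.*

*Then $x(\cdot)$ has bounded variation on $[w_0,w_1]$, and for every $w\in(w_0,w_1)$,*

$$D^+_wV(\bar p,w)=\max_i\frac{D^+\phi_i(x_i(w))}{\bar p_i}.$$

*Proof.* By upper semi-continuity, $x(\cdot)$ is continuous. Let $g_i(z)=\phi_i(z/\bar p_i)$ for $z\ge0$. For the first claim, apply Theorem 2.3 for each $j$, with $\alpha=w$, $a=\sum_{i\ne j}\phi_i$, $c=\bar p_{-j}\cdot x_{-j}$, and $u_1=g_j$ extended by $-\infty$.

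For the second, a change in wealth can be absorbed by good $i$ alone, as long as its consumption stays nonnegative. So $g_i$ supports $V(\bar p,\cdot)$ along $\bar p_ix_i(\cdot)$ in the sense of Appendix A.1, and Lemma A.4 applies. ∎

### 4.2 Separable Programs

Let $M$ be an $m\times n$ matrix, and let $u_i$ be continuous on a compact interval $J_i$ for $i=1,\dots,n$. Consider

$$v(b)=\max\Big\{\sum_{i=1}^nu_i(x_i)\ \Big|\ Mx=b,\ x\in\textstyle\prod_iJ_i\Big\}.$$

Network flow problems with nonconvex arc costs have this form.

**Proposition 4.3.** *Assume that*

(a) *the problem has exactly one solution for each $b$ near $\bar b$, the solution at $\bar b$ being $\bar x$, and*

(b) *there is a set $B$ of $m$ indices such that the submatrix $M_B$ is invertible and, for each $i\in B$, $\bar x_i$ is interior to $J_i$ and $u_i$ is Lipschitz near $\bar x_i$ and differentiable at $\bar x_i$.*

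*Then $v$ is differentiable at $\bar b$, with $M_B^\top\nabla v(\bar b)=(u_i'(\bar x_i))_{i\in B}$.*

*Proof.* By Hoffman (1952), a polyhedron with a fixed coefficient matrix depends Lipschitz continuously on its right-hand side, in the Hausdorff distance, wherever it is nonempty. So the solution is continuous near $\bar b$ by the maximum theorem. Apply Theorem 2.1 with choice variable $x_{-B}$, $\alpha=M_B^{-1}b$, $c(x_{-B})=M_B^{-1}M_{-B}x_{-B}$, and $a=\sum_{i\notin B}u_i$, extending each $u_i$, $i\in B$, by $-\infty$. ∎

## Appendix

### A.1 Supporting Functions

Let $I$ be a compact interval, let $J$ be an interval (possibly a point), and let $v\colon I\to\mathbb R$, $u\colon J\to\mathbb R$, and $y\colon I\to J$ be continuous. We say that *$u$ supports $v$ along $y$* if

$$v(\beta)-v(\alpha)\ge u(y(\alpha)+\beta-\alpha)-u(y(\alpha))\tag{2}$$

whenever $\alpha,\beta\in I$ and $y(\alpha)+\beta-\alpha\in J$. This is the standard inequality obtained by using at $\beta$ the choice that is optimal at $\alpha$. We assume it throughout this subsection.

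Inequality (2) is preserved by translations of either variable, by adding constants, and by subtracting linear functions of the same slope from $u$ and $v$. It is also preserved by *reflection*, which replaces $v(\alpha),u(z),y(\alpha)$ with $v(-\alpha),u(-z),-y(-\alpha)$.

An interior point $\xi$ of $J$ is a *barrier with slope $\mu$* if it is a strict local minimizer of $u(z)-\mu z$.

**Lemma A.1.** *If $\xi$ is a barrier and $y(\alpha_0)=\xi$, then $y(\alpha)>\xi$ for all $\alpha>\alpha_0$ in $I$, and $y(\alpha)<\xi$ for all $\alpha<\alpha_0$ in $I$.*

*Proof.* Normalize so that $\alpha_0=\xi=\mu=0$ and $u(0)=v(0)=0$. Choose $\rho>0$ such that $[-\rho,\rho]\subset J$ and $u>0$ on $[-\rho,\rho]\setminus\{0\}$. Choose $\delta\in(0,\rho/2]$ such that $|y|\le\rho/2$ on $I\cap[0,\delta]$. For $\alpha\in I\cap(0,\delta]$, two applications of (2) give

$$0<u(\alpha)\le v(\alpha)\le u(y(\alpha))-u(y(\alpha)-\alpha).\tag{3}$$

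This excludes $y(\alpha)=0$.

Suppose that $y(\alpha')<0$ for some $\alpha'\in I\cap(0,\delta]$. Choose $r\in(y(\alpha'),0)$ with $u(r)<\min_{[-\rho,y(\alpha')]}u$, and let $q$ minimize $u$ on $[-\rho,r]$. Then $y(\alpha')<q<0$, so $q=y(\alpha)$ for some $\alpha\in(0,\alpha')$. Since $q-\alpha\in[-\rho,r]$, we have $u(q)\le u(q-\alpha)$, contrary to (3).

Thus $y-\xi$ is positive immediately to the right of each of its zeros and, by reflection, negative immediately to the left. The zeros are isolated, and two consecutive zeros would have another between them. So there is only one. ∎

**Lemma A.2.**

(i) *Let $p<q<r$ lie in $J$, and suppose that the chord slopes $\sigma_1$ and $\sigma_2$ of $u$ on $[p,q]$ and $[q,r]$ satisfy $\sigma_1<\sigma_2$. Then $(p,r)$ contains barriers with slopes arbitrarily close to $(\sigma_1+\sigma_2)/2$.*

(ii) *If $\alpha<\beta$ and $y(\beta)<y(\alpha)$, then $u$ is concave on $[y(\beta),y(\alpha)]$.*

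*Proof.* (i) Let $\mu=(\sigma_1+\sigma_2)/2$. For small $\kappa>0$, the function $u(z)-\mu z-\kappa z^2$ is smaller at $q$ than at $p$ and $r$. It therefore has an interior minimizer $\xi$ on $[p,r]$, and on that interval

$$u(z)\ge u(\xi)+(\mu+2\kappa\xi)(z-\xi)+\kappa(z-\xi)^2.$$

So $\xi$ is a barrier with slope $\mu+2\kappa\xi$.

(ii) Otherwise, (i) gives a barrier $\xi\in(y(\beta),y(\alpha))$. The function $y$ takes the value $\xi$ in $(\alpha,\beta)$, so $y(\beta)>\xi$ by Lemma A.1, a contradiction. ∎

The next lemma lets us apply these facts to the rest of the objective function as well.

**Lemma A.3.** *Let $t(\alpha)=\alpha-y(\alpha)$ and $T=t(I)$. There is a continuous $W\colon T\to\mathbb R$ with $W(t(\alpha))=v(\alpha)-u(y(\alpha))$. It satisfies*

$$W(s)+u(z)\le v(s+z)\quad\text{whenever }s\in T,\ z\in J,\ s+z\in I,\tag{4}$$

*and it supports $v$ along $t$.*

*Proof.* If $t(\alpha)=t(\beta)$, then (2) reads $v(\beta)-u(y(\beta))\ge v(\alpha)-u(y(\alpha))$, and symmetry gives equality. So $W$ is well defined. It is continuous because $t$ and $W\circ t$ are continuous and $I$ is compact.

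For (4), write $s=t(\alpha)$ and apply (2) with $\beta=s+z$. Finally, (4) with $s=t(\alpha)+\beta-\alpha$ and $z=y(\alpha)$ is inequality (2) for $W$ and $t$. ∎

### A.2 The Case of One Parameter

We set $D^+g=-\infty$ at the right endpoint of the domain of $g$.

**Lemma A.4.** *Suppose that $g_i$ supports $v$ along $z_i$ for $i=1,\dots,n$, and that $\sum_iz_i(\alpha)=\alpha$ and $\sum_ig_i(z_i(\alpha))=v(\alpha)$ on $I$. Then at every interior point $\bar\alpha$ of $I$,*

$$D^+v(\bar\alpha)=\max_iD^+g_i(z_i(\bar\alpha)).$$

*Proof.* Normalize so that $\bar\alpha=0$, $z_i(0)=0$, and $g_i(0)=0$. The inequality $\ge$ follows from (2). Suppose that $\max_iD^+g_i(0)<\lambda<D^+v(0)$. Choose $h_k\downarrow0$ such that $v(h_k)>\lambda h_k$ and such that, for each $i$, the sign of $z_i^k=z_i(h_k)$ does not depend on $k$. We claim that

$$g_i(z_i^k)\le\lambda z_i^k\quad\text{for all }i\text{ and all large }k.$$

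If $z_i^k\ge0$, this follows from $D^+g_i(0)<\lambda$.

If $z_i^k<0$, then $g_i$ is concave on $[z_i^1,0]$ by Lemma A.2(ii). For large $k$, this interval contains $z_i^k-h_k$, and (2) gives

$$g_i(z_i^k)-g_i(z_i^k-h_k)\ge v(h_k)>\lambda h_k.$$

So there are chords of slope greater than $\lambda$ arbitrarily close to the right end of $[z_i^1,0]$. By concavity and continuity, every chord in that interval has slope at least $\lambda$. The chord on $[z_i^k,0]$ gives the claim.

Summing over $i$ yields $v(h_k)\le\lambda h_k$, a contradiction. ∎

**Lemma A.5.** *Suppose that $u$ supports $v$ along $y$, that $\bar\alpha$ and $\bar y=y(\bar\alpha)$ are interior to $I$ and $J$, and that $u$ is differentiable at $\bar y$. Then $v'(\bar\alpha)$ exists and equals $u'(\bar y)$.*

*Proof.* Normalize so that $\bar\alpha=\bar y=0$ and $v(0)=u(0)=u'(0)=0$. Then $W(0)=0$, and (4) gives $W(s)\le-u(-s)$ for $s\in T$ near $0$. Hence $D^+W(0)\le0$. Lemma A.4, applied to $u$ and $W$, gives $D^+v(0)=0$. By (2), $v(\alpha)\ge u(\alpha)=o(|\alpha|)$. So the right derivative of $v$ at $0$ exists and is $0$. Reflection gives the same for the left derivative. ∎

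### A.3 Proof of Theorem 2.1

We use the maximum norm, and write $Q_h=[-h,h]\times[-h,h]^l$.

**Lemma A.6.** *Let $v\colon Q_\delta\to\mathbb R$ and $y\colon Q_\delta\to J$ be continuous. Assume that*

(a) *$u$ supports $v(\cdot,\theta)$ along $y(\cdot,\theta)$ for every $\theta$,*

(b) *$0$ is interior to $J$, and $v(0,0)=y(0,0)=u(0)=u'(0)=0$, and*

(c) *$|v(\alpha,\theta)-v(\alpha,\theta')|\le\Lambda|\theta-\theta'|$ for all $\alpha,\theta,\theta'$.*

*Then $v(\alpha,\theta)-v(0,\theta)\le o(|(\alpha,\theta)|)$.*

*Proof.* By Lemma A.5 and (c),

$$|v(\alpha,\theta)|\le o(|\alpha|)+\Lambda|\theta|.\tag{5}$$

*Step 1: locating the points at which a barrier is crossed.* Fix $\eta>0$ and let $K=3+8\Lambda/\eta$. We prove the following for all sufficiently small $h>0$.

> If $\xi$ is a barrier with slope $\mu$, where $|\mu|\ge\eta$, and $\xi\in y(Q_h)$, then for every $\theta$ with $|\theta|\le h$ there is a $\beta$ with $|\beta|\le Kh$ and $y(\beta,\theta)=\xi$.

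By (5), we may shrink $\delta$ so that $|v(\alpha,\theta)|\le\frac\eta2|\alpha|+\Lambda|\theta|$ on $Q_\delta$. Let $Kh<\delta$. Choose $(\alpha_0,\theta_0)\in Q_h$ with $y(\alpha_0,\theta_0)=\xi$, and put $\theta_s=(1-s)\theta_0+s\theta$ for $s\in[0,1]$.

Let $G$ be the set of $s$ for which $y(\gamma,\theta_s)=\xi$ has a solution $\gamma\in(-\delta,\delta)$. By Lemma A.1, the solution $\gamma(s)$ is unique, and $y(\cdot,\theta_s)-\xi$ changes sign there. Since $y$ is continuous, $G$ is open in $[0,1]$ and $\gamma$ is continuous on $G$. Define

$$\varphi(s)=v(\gamma(s),\theta_s)-\mu\gamma(s).$$

If $s$ and $s'$ are close enough to a given point of $G$, then (2) and the barrier property give

$$v(\gamma(s'),\theta_s)-v(\gamma(s),\theta_s)\ge u(\xi+\gamma(s')-\gamma(s))-u(\xi)\ge\mu(\gamma(s')-\gamma(s)).$$

With (c), this yields $\varphi(s')-\varphi(s)\ge-2\Lambda h|s'-s|$. By symmetry, $\varphi$ is locally Lipschitz with constant $2\Lambda h$.

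On the component $G_0$ of $G$ containing $0$, we thus have $|\varphi(s)-\varphi(0)|\le2\Lambda h$. Hence

$$\eta(|\gamma(s)|-h)\le|\mu|\,|\gamma(s)-\gamma(0)|\le4\Lambda h+\frac\eta2(|\gamma(s)|+h),$$

so $|\gamma(s)|\le Kh<\delta$. By compactness, $G_0$ is also closed. Therefore $G_0=[0,1]$, and $\beta=\gamma(1)$ has the required properties.

*Step 2: a failure of the conclusion produces barriers.* Suppose that there are $\varepsilon>0$ and nonzero $(\alpha_k,\theta_k)\to0$ such that, with $h_k=|(\alpha_k,\theta_k)|$,

$$v(\alpha_k,\theta_k)-v(0,\theta_k)\ge\varepsilon h_k.\tag{6}$$

Then $\alpha_k\ne0$. Put $y_k=y(\alpha_k,\theta_k)$, so that $y_k\to0$. From now on $k$ is large. By (2),

$$u(y_k)-u(y_k-\alpha_k)\ge\varepsilon h_k.$$

Since $u(z)=o(|z|)$, this forces $h_k/|y_k|\to0$. After passing to a subsequence and reflecting if necessary, we may assume that $y_k>0$ and that all $\alpha_k$ have the same sign. Set $\eta=\varepsilon/3$.

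If $\alpha_k>0$, apply Lemma A.2(i) to $y_k/2<y_k-\alpha_k<y_k$. The first chord slope tends to $0$ and the second is at least $\varepsilon$. We obtain positive barriers that tend to $0$ and have slopes at least $\eta$.

If $\alpha_k<0$, apply it to $y_k<y_k-\alpha_k<2y_k$. The first chord slope is at most $-\varepsilon$ and the second tends to $0$. We obtain positive barriers that tend to $0$ and have slopes at most $-\eta$.

In either case, choose for each $k$ one of these barriers, $\xi_k$, that lies in $(0,h_k)$. Since $y(0,0)<\xi_k<y_k$, we have $\xi_k\in y(Q_{h_k})$. Step 1 gives $\beta_k$ with

$$|\beta_k|\le Kh_k,\qquad y(\beta_k,\theta_k)=\xi_k.$$

Lemma A.1 gives $\beta_k<\alpha_k$.

*Step 3: concavity gives a contradiction.* Let $W_k$ be the function of Lemma A.3 for $\theta=\theta_k$. Put $s_k=\alpha_k-y_k$ and $s_k'=\beta_k-\xi_k$, so that $(s_k'-s_k)/y_k\to1$. As $\alpha$ rises from $\beta_k$ to $\alpha_k$, the quantity $\alpha-y(\alpha,\theta_k)$ goes from $s_k'$ down to $s_k$. By Lemma A.2(ii), $W_k$ is concave on $[s_k,s_k']$. Its chord slope on that interval is

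$$\sigma_k=\frac{v(\beta_k,\theta_k)-u(\xi_k)-v(\alpha_k,\theta_k)+u(y_k)}{s_k'-s_k}.$$

By (5), the numerator is $O(h_k)+o(y_k)$. Thus $\sigma_k\to0$.

Suppose that $\alpha_k>0$. For small $r>0$, (4) gives

$$W_k(s_k'-r)+u(\xi_k+r)\le v(\beta_k,\theta_k)=W_k(s_k')+u(\xi_k).$$

Since $\xi_k$ is a barrier with slope at least $\eta$, we get $W_k(s_k')-W_k(s_k'-r)\ge\eta r$. Concavity implies $\sigma_k\ge\eta$, a contradiction.

Suppose that $\alpha_k<0$. Since $W_k$ supports $v(\cdot,\theta_k)$ and $s_k+|\alpha_k|<s_k'$, concavity gives

$$v(0,\theta_k)-v(\alpha_k,\theta_k)\ge W_k(s_k+|\alpha_k|)-W_k(s_k)\ge\sigma_k|\alpha_k|.$$

Together with (6), this gives $|\sigma_k|\ge\varepsilon$, again a contradiction. ∎

*Proof of Theorem 2.1.* Order the indices so that $u_2,\dots,u_m$ are Lipschitz near the optimum. Put $y_i(\alpha)=\alpha_i-c_i(x^*(\alpha))$. On a sufficiently small closed cube centered at $\bar\alpha$, the $y_i$ are continuous, $v$ is finite, and $v(\beta)\ge f(x^*(\alpha),\beta)$ gives

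$$v(\beta)-v(\alpha)\ge\sum_i\big[u_i(y_i(\alpha)+\beta_i-\alpha_i)-u_i(y_i(\alpha))\big].\tag{7}$$

We take the cube so small that all arguments of $u_i$ here lie in a compact interval around $\bar y_i$ on which $u_i$ is continuous, and Lipschitz if $i\ge2$. Exchanging $\alpha$ and $\beta$ in (7) shows that $v$ is continuous on the cube, and Lipschitz in $(\alpha_2,\dots,\alpha_m)$ uniformly in $\alpha_1$. By (7), $u_i$ also supports $v$ along $y_i$ on every segment in the $i$th coordinate direction.

Translate and subtract affine functions so that $\bar\alpha=0$, $\bar y_i=0$, and $v(0)=u_i(0)=u_i'(0)=0$. This preserves (7).

For each $i<m$, fix $\alpha_1=\dots=\alpha_{i-1}=0$ and apply Lemma A.6 with scalar parameter $\alpha_i$ and $\theta=(\alpha_{i+1},\dots,\alpha_m)$. For $i=m$, use Lemma A.5. We obtain

$$v(0,\dots,0,\alpha_i,\alpha_{i+1},\dots,\alpha_m)-v(0,\dots,0,0,\alpha_{i+1},\dots,\alpha_m)\le o(|\alpha|).$$

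Summing over $i$ gives $v(\alpha)\le o(|\alpha|)$. By (7), also $v(\alpha)\ge\sum_iu_i(\alpha_i)=o(|\alpha|)$. So the normalized value function has derivative zero at the origin, which is the assertion. ∎

### A.4 Proof of Theorem 2.3

*Proof.* Under the assumptions, $v$ is continuous on $I$, and the restriction $u$ of $u_1$ to $y(I)$ supports $v$ along $y$. Let $W$ be as in Lemma A.3, so that $W(t(\alpha))=a(x^*(\alpha))$.

Let $R$ be the union of the open intervals $(t(\beta),t(\alpha))$ over all $\alpha<\beta$ with $t(\beta)<t(\alpha)$. It is the set of levels that $t$ crosses downward. By Lemma A.2(ii), $W$ is locally concave on $R$, and hence concave on each interval contained in $R$.

We first claim that

$$t(\beta)-t(\alpha)\le\beta-\alpha\quad\text{if }\alpha<\beta,\ t(\alpha)<t(\beta),\text{ and }[t(\alpha),t(\beta)]\subset R.\tag{8}$$

If not, put $h=\beta-\alpha$. Then $t(\alpha)+h$ and $t(\beta)-h$ lie strictly between $t(\alpha)$ and $t(\beta)$, and concavity gives

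$$\big[W(t(\alpha)+h)+u(y(\alpha))\big]+\big[W(t(\beta)-h)+u(y(\beta))\big]\ge v(\alpha)+v(\beta).$$

By (4), the first bracket is at most $v(\beta)$ and the second is at most $v(\alpha)$. So the first equals $v(\beta)$. Choose $\gamma$ with $t(\gamma)=t(\alpha)+h$. Then $x^*(\gamma)$ is optimal at $\beta$, although $t(\gamma)\ne t(\beta)$. This contradicts uniqueness and proves (8).

Now let $\alpha<\beta$ and $y(\beta)<y(\alpha)$, so that $t(\alpha)<t(\beta)$. For $s\in[t(\alpha),t(\beta)]$, let $\tau(s)$ be the first point of $[\alpha,\beta]$ at which $t=s$. The function $\tau$ is increasing, and by (8), $s'-s\le\tau(s')-\tau(s)$ whenever $[s,s']\subset R$. Summing over disjoint intervals shows that $R\cap(t(\alpha),t(\beta))$ has Lebesgue measure at most $\beta-\alpha$. Therefore the set

$$E(\alpha,\beta)=(t(\alpha),t(\beta))\setminus R$$

has measure at least $t(\beta)-t(\alpha)-(\beta-\alpha)=y(\alpha)-y(\beta)$.

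If $s\in E(\alpha,\beta)$, then $t\le s$ on $[\alpha_0,\alpha]$ and $t\ge s$ on $[\beta,\alpha_1]$, since otherwise $s\in R$. So the sets $E(\alpha,\beta)$ for nonoverlapping intervals $[\alpha,\beta]$ are disjoint, and all lie in $\{s\mid t(\alpha_0)\le s\le t(\alpha_1)\}$. Adding their measures gives the bound on $N(y;I)$. Finally, the total variation of $y$ is $y(\alpha_1)-y(\alpha_0)+2N(y;I)$, which is finite. ∎

## References

Benveniste, L. M. and J. A. Scheinkman (1979). "On the Differentiability of the Value Function in Dynamic Models of Economics," *Econometrica* **47**, 727-732.

Danskin, J. M. (1966). "The Theory of Max-Min, with Applications," *SIAM Journal on Applied Mathematics* **14**, 641-664.

Debreu, G. and T. C. Koopmans (1982). "Additively Decomposed Quasiconvex Functions," *Mathematical Programming* **24**, 1-38.

Green, H. A. J. (1961). "Direct Additivity and Consumers' Behaviour," *Oxford Economic Papers* **13**, 132-136.

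Hoffman, A. J. (1952). "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards* **49**, 263-265.

Hosoya, Y. (2025). "Clarke Differentials and the Envelope Theorem in Dynamic Programming," arXiv:2509.17103, revised July 2026.

Milgrom, P. and I. Segal (2002). "Envelope Theorems for Arbitrary Choice Sets," *Econometrica* **70**, 583-601.

Monteiro, P. K., M. R. Páscoa, and S. R. C. Werlang (1996). "On the Differentiability of the Consumer Demand Function," *Journal of Mathematical Economics* **25**, 247-261.

Nam, N. M. and D. V. Cuong (2014). "Generalized Differentiation and Characterizations for Differentiability of Infimal Convolutions," arXiv:1404.0787.

Oyama, D. and T. Takenawa (2018). "On the (Non-)Differentiability of the Optimal Value Function When the Optimal Solution Is Unique," *Journal of Mathematical Economics* **76**, 21-32.
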